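\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{definition}[Theorem]{Definition}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{corollary}[Theorem]{Corollary}

\newcommand{\PP}{\mathbb{P}_\alpha}
\newcommand{\dO}{\partial\Omega}
\newcommand{\sa}{\sigma_\alpha}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{The Threshold $2/3$ for Exact Boundary Controllability of\\
Riemann--Liouville Semilinear Diffusion\\ by Finitely Many $L^2$ Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Riemann--Liouville semilinear diffusion of order $\alpha\in(1/2,1]$ for the Neumann Laplacian on a smooth bounded domain in dimension two or three, driven by finitely many fixed actuators with $L^2$ controls. Boundary values are taken as $L^2$ limits along parallel surfaces. For a nonlinearity that is Lipschitz on $H^1$, we prove that square-integrable actuators can be chosen to reach every $H^{1/2}$ target on an open part of the boundary if and only if $\alpha<2/3$. This excludes the whole range $(2/3,1]$ in which Tajani, El Alaoui and Torres state their exact controllability theorem. For $\alpha<2/3$, one generic actuator reaches every $L^2$ function on the entire boundary. More generally, the critical Sobolev exponent of the actuators is $1/\alpha-3/2$. At that exponent, the linear system can be made to reach a Hilbert space of targets exactly when its embedding in $L^2$ is Hilbert--Schmidt. Quadratic terms such as the logistic one are also covered, for solutions satisfying an integrability condition near the final time and, in the positive results, provided the uncontrolled solution exists.
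\end{abstract}

\section{Introduction}

A diffusion process is usually driven by a few actuators. Their spatial profiles are fixed, and only their intensities vary in time. Such a system cannot be steered to every state, but one may hope to prescribe the final state on a part $\varGamma$ of the boundary. This is regional boundary controllability. It was studied for parabolic systems by Zerrik et al.\ \cite{ZBE} and for linear Riemann--Liouville systems by Ge et al.\ \cite{GCK}.

Tajani, El Alaoui and Torres \cite{TET} treat semilinear Riemann--Liouville systems with state space $H^1(\Omega)$; see \cite{TET2} for Caputo systems. They assume that the nonlinearity grows at most quadratically, that the linear part is regionally approximately controllable, and that $2/3<\alpha\le1$. They conclude that every target in $H^{1/2}(\varGamma)$ is reached exactly \cite[Lemma~3.2 and Theorem~3.3]{TET}. Their control operator has finite rank and is allowed to be unbounded.

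If the profiles lie in the state space, this conclusion conflicts with the compactness argument of Triggiani \cite{Tri}. Its consequences for semilinear and fractional equations were pointed out by Pierri et al.\ \cite{POP}. That argument does not decide the question for the usual zonal actuators, whose profiles lie only in $L^2(\Omega)$. Their final states need not belong to $H^1(\Omega)$. Compactness in a weaker space is no obstruction either, since $H^{1/2}(\varGamma)$ is itself the range of a compact operator into $L^2(\varGamma)$. On the positive side, the exact reachability theorems of \cite{LR,ETS} for semilinear heat equations concern analytic targets.

Our aim is to determine when the conclusion of \cite{TET} can hold for the Neumann Laplacian. The answer depends on how the Sobolev regularity $\sigma$ of the profiles compares with
\[
\sa=\frac1\alpha-\frac32 .
\]
For nonlinearities that are Lipschitz on $H^1(\Omega)$, and boundary values taken along parallel surfaces, we prove the following.
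\begin{itemize}
\item If $\sigma\ge\sa$, no finite family of actuators reaches all of $H^{1/2}(\varGamma)$, however small the open set $\varGamma$ is.
\item If $-1<\sigma<\sa$, one Baire-generic actuator reaches all of $L^2(\dO)$, with arbitrarily small controls.
\item If $\sigma=\sa$ and $n=2$, one suitable actuator reaches $H^s(\dO)$ for every $s>1/2$. The first statement is thus also sharp in the regularity of the target.
\end{itemize}
For the linear system with $n=2,3$ and $\sigma=\sa$, we also characterize the Hilbert spaces of targets that can be reached. Quadratic nonlinearities are covered under the additional conditions on solutions given below. To our knowledge these results are new, also for the heat equation.

Since $\sigma_{2/3}=0$, the threshold for $L^2$ profiles is the number $2/3$ of \cite{TET}, but controllability holds on the other side of it. The agreement appears to be a coincidence: in \cite{TET} the number comes from an estimate of the quadratic term near $t=0$.

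Several ingredients are classical. Stacking thinner and thinner layers to produce rough boundary values goes back to Gagliardo \cite{Gag}. Our upper estimate is a square-function form of the endpoint trace theorem $B^{1/2}_{2,1}\to L^2$. The category argument is the usual one for universal families \cite{GE}, and we split the state into free, controlled and nonlinear parts as in \cite{TET}. The new point is that one scalar control can address infinitely many layers of one profile separately, and that the resulting regularity of the profile matches the upper estimate exactly.

Section~\ref{sec:2} describes the system and its solutions. Section~\ref{sec:3} states and proves the results. Section~\ref{sec:4} gives the resulting algorithm and two examples, and Section~\ref{sec:5} concludes.

\section{Problem Setting and Preliminaries}
\label{sec:2}

Throughout, $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded domain with $C^\infty$ boundary, $1/2<\alpha\le1$, and $A$ is the Laplacian with Neumann conditions. Let $X^s$, $s\in\mathbb R$, be the Hilbert scale with norms $\|y\|_s=\|(1-A)^{s/2}y\|_{L^2(\Omega)}$. Then $X^s=H^s(\Omega)$ for $0\le s<3/2$ \cite{Fuj}, and $X^{-s}$ is the dual of $X^s$. We write $\|\cdot\|_\partial$ for the norm of $L^2(\dO)$. We fix an orthonormal basis $(\phi_k)_{k\ge1}$ of this space made of Laplace--Beltrami eigenfunctions, ordered by eigenvalue.

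The system is
\begin{equation}\label{sys}
{}^{RL}\mathrm D^\alpha_{0^+}y=Ay+Ny+\sum_{i=1}^m b_i\,u_i(t)\quad\text{on }(0,T),
\qquad \lim_{t\to0^+}\mathrm I^{1-\alpha}_{0^+}y(t)=y_0\in H^1(\Omega),
\end{equation}
with profiles $b_i\in X^{-1}$ and control $u\in\mathcal U=L^2(0,T;\mathbb R^m)$. We always assume that $N:X^1\to X^{1/2}$ is continuous and that
\begin{equation}\tag{G}\label{G}
\|Ny\|_{1/2}\le C(1+\|y\|_1^2).
\end{equation}
For the positive results we assume the stronger condition
\begin{equation}\tag{L}\label{L}
\|Ny-N\tilde y\|_{1/2}\le C(1+\|y\|_1+\|\tilde y\|_1)\|y-\tilde y\|_1 .
\end{equation}
The growth hypothesis of \cite{TET}, namely $\|Ny\|_1\le L\|y\|_1+K\|y\|_1^2$, implies \eqref{G}. Every Lipschitz map of $H^1(\Omega)$ satisfies \eqref{L}, and so does the logistic term (Section~\ref{sec:4}).

\begin{Lemma}[See {\cite[Chapter~1]{Pod}}]\label{ML}
Let $p_\lambda(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)$, where $E_{\alpha,\beta}$ is the Mittag-Leffler function. For $\lambda\ge0$, $t,\mu>0$ and $M=0,1,2,\dots$,
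\[
|p_\lambda^{(M)}(t)|=t^{\alpha-1-M}|E_{\alpha,\alpha-M}(-\lambda t^\alpha)|\le \frac{C_M\,t^{\alpha-1-M}}{1+\lambda t^\alpha},
\qquad
\int_0^\infty e^{-\mu t}p_\lambda(t)\,dt=\frac1{\mu^\alpha+\lambda}.
\]
\end{Lemma}

Put $\PP(t)=t^{\alpha-1}E_{\alpha,\alpha}(t^\alpha A)$. By the spectral theorem,
\begin{equation}\label{smooth}
\|\PP(t)\|_{X^s\to X^{s+\theta}}\le Ct^{\alpha(1-\theta/2)-1},\qquad 0\le\theta\le2,
\end{equation}
for bounded $t>0$, and for all $t>0$ if $\theta=0$. We also use Young's inequality: on a bounded interval, convolution with $t^{\beta-1}$, $\beta>0$, maps $L^p$ to $L^{\tilde p}$ whenever $1/\tilde p>1/p-\beta$. The linear response to the control is
\[
z_u(t)=\sum_{i=1}^m\int_0^t\PP(t-s)b_i\,u_i(s)\,ds,\qquad \LL u:=z_u(T).
\]
Since $\alpha>1/2$, the map $u\mapsto z_u$ is bounded from $\mathcal U$ to $C([0,T];X^{-1})$.

\begin{definition}\label{mild}
A mild solution of \eqref{sys} is a function $y\in L^2(0,T;X^1)$ such that, for almost every $t$,
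\begin{equation}\label{duh}
y(t)=\PP(t)y_0+z_u(t)+\int_0^t\PP(t-s)Ny(s)\,ds .
\end{equation}
It is regular at $T$ if $y\in L^r(T-\delta,T;X^1)$ for some $\delta>0$, where $r:=3/\alpha$.
\end{definition}

The next lemma shows that regularity at $T$ gives a meaning to $y(T)$, and that it is often automatic.

\begin{Lemma}\label{reg}
\textup{(a)} On an interval $I$ of length at most $1$, convolution with $\PP$ is bounded from $L^{r/2}(I;X^{1/2})$ to $C(\bar I;X^{9/8})$, uniformly in $I$. If $y$ is regular at $T$, the right side of \eqref{duh} is continuous in $X^{-1}$ near $T$, and the value $y(T)$ so defined satisfies
\begin{equation}\label{rem}
y(T)-\LL u\in X^{9/8}.
\end{equation}
\textup{(b)} Let $b_1,\dots,b_m\in X^{\sa}$. Put $\beta=\alpha$ if $\|Ny\|_1\le C(1+\|y\|_1^2)$, and $\beta=3\alpha/4$ otherwise. A mild solution that lies in $L^p(X^1)$ near $T$, with $p\ge2$ and $1/p<\beta$, is regular at $T$. In particular, all mild solutions are regular at $T$ if $\alpha>2/3$, if $N$ satisfies the growth hypothesis of \cite{TET}, or if $N$ is Lipschitz on $H^1(\Omega)$.
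\end{Lemma}

\begin{proof}
(a) By \eqref{smooth} with $\theta=5/8$, the kernel is $O(t^{11\alpha/16-1})$. It belongs to $L^{(r/2)'}$ because $11\alpha/16>2\alpha/3=2/r$. This proves the first claim. By \eqref{G}, that claim applies to the part of the integral in \eqref{duh} over $(T-\delta,t)$. On $(0,T-\delta)$ we have $Ny\in L^1(X^{1/2})$, and the kernel is nonsingular for $t$ near $T$. Finally, $\PP(T)y_0\in X^3$.

(b) By \eqref{smooth}, $\|\PP(t)b_i\|_1\le Ct^{-1/2-\alpha/4}$. Since $1/r>\alpha/4$, Young's inequality gives $z_u\in L^r(0,T;X^1)$. Suppose $y\in L^p(T-\delta,T;X^1)$. For $t>T-\delta/2$,
\[
\|y(t)\|_1\le C+\|z_u(t)\|_1+C\int_{T-\delta}^t(t-s)^{\beta-1}(1+\|y(s)\|_1^2)\,ds .
\]
So $y\in L^{\tilde p}(X^1)$ near $T$ for every $\tilde p\le r$ with $1/\tilde p>1/p-(\beta-1/p)$. The gain $\beta-1/p$ is positive and increases with $p$, so finitely many steps reach $r$.
\end{proof}

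We also need singular numbers. For a bounded operator $G$ between Hilbert spaces, let
\[
s_k(G)=\inf\{\|G|_W\|:\ W\text{ a closed subspace of codimension less than }k\}.
\]
Then $s_{2k}(G+G')\le s_k(G)+s_k(G')$ and $s_k(G_1GG_2)\le\|G_1\|s_k(G)\|G_2\|$. If $G$ is Hilbert--Schmidt, then $\sum s_k(G)^2<\infty$, and hence $s_k(G)=o(k^{-1/2})$.

\begin{Lemma}[See \cite{Dou}]\label{douglas}
Let $G_1,G_2$ be bounded operators from Hilbert spaces into the same Hilbert space. If $\operatorname{Im}G_1\subset\operatorname{Im}G_2$, then $G_1=G_2G_3$ for some bounded $G_3$.
\end{Lemma}

\section{The Exact Boundary Controllability Problem}
\label{sec:3}

Near $\dO$ we use the coordinates $x=\xi-\rho\nu(\xi)$, where $\xi\in\dO$, $\nu$ is the outer normal, and $0\le\rho\le\rho_0$ with $\rho_0$ small. Put $\gamma_\rho y(\xi)=y(\xi-\rho\nu(\xi))$. Let $\E$ be the Banach space of those $y\in L^2(\Omega)$ for which $\rho\mapsto\gamma_\rho y$ has a representative in $C([0,\rho_0];L^2(\dO))$, with norm
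\[
\|y\|_\E=\|y\|_0+\max_\rho\|\gamma_\rho y\|_\partial .
\]
The boundary value of $y\in\E$ is $\gamma_0y$. The standard trace inequality reads
\begin{equation}\label{trace}
\|y\|_\E\le C\|y\|_0^{1/2}\|y\|_1^{1/2}.
\end{equation}
Applied to dyadic spectral pieces, it gives $X^\tau\hookrightarrow\E$ for $\tau>1/2$. On these spaces $\gamma_0$ is the usual trace. In particular, $\gamma_0$ is bounded from $X^{9/8}$ to $H^{5/8}(\dO)$.

From now on, $\varGamma\subset\dO$ is nonempty and relatively open, $\chi_\varGamma$ denotes restriction to $\varGamma$, and $H^s(\varGamma)=\chi_\varGamma H^s(\dO)$.

\begin{definition}
A function $g$ on $\varGamma$ is reached by $u\in\mathcal U$ if \eqref{sys} has a mild solution, regular at $T$, with $y(T)\in\E$ and $\chi_\varGamma\gamma_0y(T)=g$. The set of all functions reached is denoted by $\R(\varGamma)$. The system is exactly boundary controllable on $\varGamma$ if $H^{1/2}(\varGamma)\subset\R(\varGamma)$.
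\end{definition}

This is the notion of \cite{TET}, with the trace extended from $H^1(\Omega)$ to $\E$. Part (b) of the first theorem shows that an extension beyond the Sobolev trace theorem is needed for any positive result.

\begin{Theorem}\label{neg}
Assume \eqref{G}, and let $m$, $T$, $y_0$ and $\varGamma$ be arbitrary.
\begin{itemize}
\item[(a)] If $b_1,\dots,b_m\in X^{\sa}$, then \eqref{sys} is not exactly boundary controllable on $\varGamma$.
\item[(b)] If $b_1,\dots,b_m\in X^{-1}$ and $1/2<\tau\le1$, then some $g\in H^{1/2}(\varGamma)$ cannot be reached with $y(T)\in H^\tau(\Omega)$.
\end{itemize}
\end{Theorem}

Call $(N,T,y_0)$ \emph{admissible} if $N$ satisfies \eqref{L} and \eqref{sys} with $u=0$ has a mild solution $\bar y$ that is regular at $T$. Call a single profile $b$ \emph{universal} if, for every admissible triple and every $\varepsilon>0$, each $g\in L^2(\dO)$ is reached on $\dO$ by a control of norm at most $\varepsilon$ that vanishes for $t<T-\varepsilon$.

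\begin{Theorem}\label{pos}
There is a universal profile in $\bigcap_{\sigma<\sa}X^\sigma$. For each $\sigma\in(-1,\sa)$, the universal profiles contain a dense $G_\delta$ subset of $X^\sigma$.
\end{Theorem}

\begin{Theorem}\label{crit}
\textup{(a)} Let $N=0$ and $y_0=0$, and let $Y$ be a Hilbert space continuously embedded in $L^2(\dO)$. There are finitely many profiles in $X^{\sa}$ with $Y\subset\R(\dO)$ if and only if the embedding is Hilbert--Schmidt. In that case one profile suffices. For $Y=H^s(\dO)$, the condition is $s>(n-1)/2$.

\textup{(b)} If $n=2$, there is one profile $b\in X^{\sa}$ such that $H^s(\dO)\subset\R(\dO)$ for all $s>1/2$ and all admissible triples.
\end{Theorem}

Suppose that $N$ is Lipschitz on $H^1(\Omega)$ and $b_i\in L^2(\Omega)$. Then \eqref{duh} has a unique solution for each $u$, by contraction in $L^2(0,T;X^1)$ with weight $e^{-\mu t}$ and $\mu$ large. By Lemma~\ref{reg}(b), every triple $(N,T,y_0)$ is admissible, and for $\alpha\ge2/3$ every controlled solution is regular at $T$. Since $\sa>0$ exactly when $\alpha<2/3$, Theorems~\ref{neg} and~\ref{pos} give the following.

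\begin{corollary}\label{cor}
Let $N$ be Lipschitz on $H^1(\Omega)$, and let $T$, $y_0$ and $\varGamma$ be arbitrary. Some finite family of profiles in $L^2(\Omega)$ makes \eqref{sys} exactly boundary controllable on $\varGamma$ if and only if $\alpha<2/3$. In that case a single generic profile does so.
\end{corollary}

\subsection{The obstruction}

We first measure how large an operator must be for its range to cover $H^{1/2}(\varGamma)$. For $s>0$, let $\iota_s:H^s(\dO)\to L^2(\dO)$ be the embedding. Then
\begin{equation}\label{weyl}
c\,k^{-s/(n-1)}\le s_k(\chi_\varGamma\iota_s)\le s_k(\iota_s)\le Ck^{-s/(n-1)}.
\end{equation}
The upper bound is Weyl's law. For the lower bound, take $k$ disjointly supported rescaled bumps of diameter comparable to $k^{-1/(n-1)}$ in a chart inside $\varGamma$. On their span, $\|f\|_{H^s}\le Ck^{s/(n-1)}\|f\|_\partial$. This follows by scaling for integer $s$, and by interpolation for other $s$.

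\begin{Lemma}\label{HS}
If $b\in X^{\sa}$, then $\int_0^T\|\PP(t)b\|_\E^2\,dt\le C\|b\|_{\sa}^2$. Hence, for profiles in $X^{\sa}$, the operator $\LL$ maps $\mathcal U$ into $\E$, and $\gamma_0\LL:\mathcal U\to L^2(\dO)$ is Hilbert--Schmidt.
\end{Lemma}

\begin{proof}
For $j\ge0$, let $b^{(j)}$ be the spectral part of $b$ on which $4^j\le1-A<4^{j+1}$. Put $a_j=2^{j\sa}\|b^{(j)}\|_0$, so that $\sum a_j^2\le C\|b\|_{\sa}^2$. Since $1/2-\sa=2-1/\alpha$, Lemma~\ref{ML} and \eqref{trace} give, for $t\le T$,
\[
t^{1/2}\|\PP(t)b\|_\E\le C\sum_j\frac{t^{\alpha-1/2}\,2^{j(2-1/\alpha)}}{1+4^jt^\alpha}\,a_j
=C\sum_j\kappa(4^jt^\alpha)\,a_j,\qquad \kappa(x)=\frac{x^{1-1/(2\alpha)}}{1+x}.
\]
The exponent $1-1/(2\alpha)$ lies in $(0,1)$. Thus $\sum_j\kappa(4^jt^\alpha)$ is bounded in $t$, and $\int_0^\infty\kappa(4^jt^\alpha)\,dt/t$ is a finite constant independent of $j$. By the Cauchy--Schwarz inequality,
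\[
\int_0^T\|\PP(t)b\|_\E^2\,dt\le C\sum_ja_j^2\int_0^\infty\kappa(4^jt^\alpha)\frac{dt}t\le C\|b\|_{\sa}^2 .
\]
So the integral defining $\LL u$ converges in $\E$, and $\gamma_0\LL$ has a square-integrable kernel.
\end{proof}

\begin{Lemma}\label{rapid}
Let $b_1,\dots,b_m\in X^{-1}$ and $\tau>1/2$. Give $\mathcal U_\tau=\{u\in\mathcal U:\LL u\in X^\tau\}$ its Hilbert graph norm. Then $\gamma_0\LL:\mathcal U_\tau\to L^2(\dO)$ has singular numbers $O(k^{-M})$ for every $M$.
\end{Lemma}

\begin{proof}
By Lemma~\ref{ML}, the $M$th derivative of $\PP(t)b_i$ is $O(t^{\alpha-1-M})$ in $X^{-1}$. Fix an integer $J\ge1$ and replace this function by $0$ on $(0,2^{-J}T)$. Cut each of the $J$ remaining dyadic intervals into $J$ equal parts, and on each part replace the function by a Taylor polynomial of degree $M-1$. The error there is $O(J^{-M}t^{\alpha-1})$. The total error in $L^2(0,T;X^{-1})$ is therefore $O(2^{-J(\alpha-1/2)}+J^{-M})$.

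The new kernels define an operator of rank at most $mMJ^2$. On its null space,
\[
\|\LL u\|_{-1}\le C_MJ^{-M}\|u\|_{\mathcal U}.
\]
Fix $\tau'\in(1/2,\tau)$ and put $\vartheta=(\tau-\tau')/(\tau+1)$. For $u\in\mathcal U_\tau$ in that null space,
\[
\|\gamma_0\LL u\|_\partial\le C\|\LL u\|_{\tau'}\le C\|\LL u\|_{-1}^{\vartheta}\|\LL u\|_\tau^{1-\vartheta}\le C_MJ^{-M\vartheta}\|u\|_{\mathcal U_\tau}.
\]
Thus $s_k=O(k^{-M\vartheta/2})$, and $M$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{neg}]
Let $\mathcal V=\mathcal U$ in case (a) and $\mathcal V=\mathcal U_\tau$ in case (b). Define
\[
G:\mathcal V\oplus H^{5/8}(\dO)\to L^2(\varGamma),\qquad G(u,f)=\chi_\varGamma(\gamma_0\LL u+f).
\]
By \eqref{rem}, every target reached in the stated way lies in $\operatorname{Im}G$. Lemmas~\ref{HS} and~\ref{rapid}, together with \eqref{weyl}, give
\[
s_{2k}(G)\le o(k^{-1/2})+Ck^{-5/(8(n-1))}=o\bigl(k^{-1/(2(n-1))}\bigr).
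\]
If $H^{1/2}(\varGamma)\subset\operatorname{Im}G$, Lemma~\ref{douglas} gives $s_{2k}(\chi_\varGamma\iota_{1/2})\le Cs_{2k}(G)$. This contradicts \eqref{weyl}.
\end{proof}

\subsection{Layers and pulses}

In this subsection the final time is shifted to $0$, and $t\in[-1,0]$. Fix $\psi\in C^\infty([0,\infty))$ with support in $[0,1)$, equal to $1$ near $0$, and with $\int_0^1\psi=0$. Let $f\in C^\infty(\dO)$, and let $\mu\ge1$ be so large that $h=\mu^{-\alpha/2}<\rho_0$. Define a layer, a profile and a pulse by
\[
v_{f,\mu}=f(\xi)\psi(\rho/h),\qquad
q_{f,\mu}=\mu^{-1/2}(\mu^\alpha-\Delta)v_{f,\mu},\qquad
u_\mu(t)=\mu^{1/2}e^{\mu t}\,\mathbf 1_{[-\mu^{-1/2},0]}(t).
\]
The layer, extended by zero, is smooth and has trace $f$ and zero normal derivative. In particular, it belongs to $D(A)$. We write
\[
V_{f,\mu}(t)=e^{\mu t}v_{f,\mu},\qquad
Z_\mu b(t)=\int_{-\infty}^t\PP(t-s)b\,u_\mu(s)\,ds,
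\]
and equip $C([-1,0];X^1)$ with the equivalent norm $\|\eta\|_*=\max_t\|\eta(t)\|_1+\|\gamma_0\eta(0)\|_\partial$.

\begin{Lemma}\label{layer}
The following estimates hold, with constants independent of $f$, $b$ and $\mu$.
\begin{itemize}
\item[(i)] For $\mu$ sufficiently large, depending on $f$, and for $-1\le\sigma\le1$,
\[
\|q_{f,\mu}\|_\sigma\le C\|f\|_\partial\,h^{\sa-\sigma},\qquad
\|V_{f,\mu}\|_{L^r(-1,0;X^1)}\le C\|f\|_\partial\,\mu^{-\alpha/12}.
\]
\item[(ii)] $\|Z_\mu b\|_*\le C\mu^{1/2-\alpha}\|b\|_1$.
\item[(iii)] $\|Z_\mu b\|_*\le C_\sigma\mu^{1/2}\|b\|_\sigma$ for $-1<\sigma\le1$.
\item[(iv)] For fixed $f$, $\|Z_\mu q_{f,\mu}-V_{f,\mu}\|_*\to0$ as $\mu\to\infty$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Write $v=v_{f,\mu}$ and $q=q_{f,\mu}$. In a derivative of $v$ of order $k$, the factor $h^{-k}$ occurs only when no derivative falls on $f$. Hence, for $k=1,3$ and $h$ small,
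\[
\|v\|_{H^k}\le C\|f\|_\partial h^{1/2-k}+C_fh^{3/2-k}\le 2C\|f\|_\partial h^{1/2-k}.
\]
Let $\Psi(s)=\int_0^s\psi$, which vanishes at $0$ and for $s\ge1$. Let $J$ be the Jacobian of the coordinates. For $\varphi\in H^1(\Omega)$, integration by parts in $\rho$ gives
\[
\Bigl|\int_\Omega v\varphi\Bigr|=h\Bigl|\int_{\dO}\int_0^hf(\xi)\Psi(\rho/h)\,\partial_\rho(J\varphi)\,d\rho\,d\xi\Bigr|\le Ch^{3/2}\|f\|_\partial\|\varphi\|_1 .
\]
So $\|v\|_{-1}\le Ch^{3/2}\|f\|_\partial$. Since $q=h^{1/\alpha}(h^{-2}-A)v$, we obtain
\[
\|q\|_1\le C\|f\|_\partial h^{1/\alpha-5/2},\qquad \|q\|_{-1}\le C\|f\|_\partial h^{1/\alpha-1/2}.
\]
These are the cases $\sigma=\pm1$, and interpolation gives the others. The norm of $V_{f,\mu}$ is at most $\mu^{-1/r}\|v\|_1\le C\|f\|_\partial\,\mu^{-\alpha/3+\alpha/4}$.

(ii) For $t\le0\le s$ we have $u_\mu(t-s)\le\mu^{1/2}e^{-\mu s}$. Use \eqref{smooth} with $\theta=0$ and $\int_0^\infty s^{\alpha-1}e^{-\mu s}ds=\Gamma(\alpha)\mu^{-\alpha}$.

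(iii) The kernel \eqref{smooth} with $\theta=1-\sigma<2$ is integrable on $(0,1)$, and $0\le u_\mu\le\mu^{1/2}$.

(iv) By Lemma~\ref{ML}, the response of $q$ to the untruncated pulse $\mu^{1/2}e^{\mu t}$ on $(-\infty,0]$ is exactly
\[
\mu^{1/2}e^{\mu t}(\mu^\alpha-A)^{-1}q=V_{f,\mu}(t).
\]
Truncation removes the times $s\le\min(t,-\mu^{-1/2})$, at which $e^{\mu s}\le e^{-\sqrt\mu/2}e^{-\mu(t-s)/2}$. The error is thus at most $C\mu^{1/2-\alpha}e^{-\sqrt\mu/2}\|q\|_1$. By (i), $\|q\|_1$ grows only polynomially in $\mu$.
\end{proof}

So a pulse excites the layer of its own scale, and has little effect on much thicker or much thinner layers. We now put infinitely many layers into one profile.

Let $f_1,f_2,\ldots\in C^\infty(\dO)$. We say that $b$ \emph{realizes} $(f_j)$ if there are $\mu_j\ge4\mu_{j-1}$, with $\mu_0=1$, such that $V_j=V_{f_j,\mu_j}$ and $\eta_j=Z_{\mu_j}b-V_j$ satisfy
\begin{equation}\label{real}
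\|V_j\|_{L^r(-1,0;X^1)}\le16^{-j},\qquad \|\eta_j\|_*\le16^{-j}.
\end{equation}
We then write $h_j=\mu_j^{-\alpha/2}$ and $d_j=\gamma_0\eta_j(0)$.

\begin{Lemma}\label{stack}
Let smooth functions $f_j$ be given one at a time, where $f_j$ may depend on all choices made before step $j$. One can choose $\mu_j$ at step $j$ so that, with $q_j=f_j$'s profile $q_{f_j,\mu_j}$, the following hold.
\begin{itemize}
\item[(a)] The functions $\eta_{ji}=Z_{\mu_j}q_i-\delta_{ij}V_j$ satisfy $\|\eta_{ji}\|_*\le16^{-i-j}$.
\item[(b)] The series $b=\sum_iq_i$ converges in $X^\sigma$ for every $\sigma<\sa$, and $b$ realizes $(f_j)$ with $\eta_j=\sum_i\eta_{ji}$.
\item[(c)] If $\sum_j\|f_j\|_\partial^2<\infty$, then $b\in X^{\sa}$.
\end{itemize}
\end{Lemma}

\begin{proof}
At step $k$, let $\mu_k\to\infty$ and apply Lemma~\ref{layer}. For $i<k$ we have $\eta_{ki}\to0$ by (ii), and $\eta_{kk}\to0$ by (iv). For $j<k$ we have $\eta_{jk}\to0$ by (iii) and (i), used with $\sigma=-3/4<\sa$. We may therefore choose $\mu_k\ge4\mu_{k-1}$ so that (a) holds whenever $\max(i,j)=k$. Enlarging $\mu_k$, we also arrange that (i) applies, that the first bound in \eqref{real} holds, and that $\|f_k\|_\partial h_k^{1/k}\le2^{-k}$.

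The last condition and (i) give $\sum_i\|q_i\|_\sigma<\infty$ for $-1\le\sigma<\sa$. By (iii), $Z_{\mu_j}$ may be applied to the series term by term. This proves (b).

For (c), note that $\sa\pm1/2\in[-1,1]$. For $i\le j$, (i) gives
\[
|\langle q_i,q_j\rangle_{\sa}|\le\|q_i\|_{\sa+1/2}\|q_j\|_{\sa-1/2}
\le C\|f_i\|_\partial\|f_j\|_\partial\Bigl(\frac{h_j}{h_i}\Bigr)^{1/2}
\le C\|f_i\|_\partial\|f_j\|_\partial\,2^{-\alpha(j-i)/2}.
\]
Hence $\|\sum_{j\in S}q_j\|_{\sa}^2\le C\sum_{j\in S}\|f_j\|_\partial^2$ for all finite sets $S$, and the series converges in $X^{\sa}$.
\end{proof}

\begin{Lemma}\label{synth}
Let $b\in X^{-1}$ realize $(f_j)$. Let $S\subset\{l,l+1,\dots\}$, and suppose that $Fc=\sum_{j\in S}c_jf_j$ is bounded from $\ell^2(S)$ to $L^2(\dO)$. For $c\in\ell^2(S)$, the control $u_c=\sum c_ju_{\mu_j}$ is supported in $[-2^{-l},0]$ and has norm at most $2\|c\|$. Its response $z_c$ lies in $C([-1,0];\E)$, and
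\begin{equation}\label{resp}
\gamma_0z_c(0)=\sum_{j\in S}c_j(f_j+d_j),\qquad \|z_c\|_{L^r(-1,0;X^1)}\le3\cdot16^{-l}\|c\| .
\end{equation}
\end{Lemma}

\begin{proof}
We have $\mu_j\ge4^j$ and $0\le\langle u_{\mu_i},u_{\mu_j}\rangle\le\sqrt{\mu_i\mu_j}/(\mu_i+\mu_j)\le2^{-|i-j|}$. This proves the claims on $u_c$. It follows that $z_c=\sum c_j(V_j+\eta_j)$ in $C([-1,0];X^{-1})$. By \eqref{real}, this series converges absolutely in $L^r(X^1)$, with the stated bound, and $\sum c_j\eta_j$ converges in $C([-1,0];X^1)$. For finite $S'\subset S$,
\[
\Bigl\|\gamma_\rho\sum_{j\in S'}c_jV_j(t)\Bigr\|_\partial
=\Bigl\|\sum_{j\in S'}c_je^{\mu_jt}\psi(\rho/h_j)f_j\Bigr\|_\partial\le\|F\|\,\|\psi\|_\infty\|c\|_{\ell^2(S')},
\]
uniformly in $t$ and $\rho$. The $V_j$ are supported in $\{\rho\le\rho_0\}$, so $\sum c_jV_j$ converges in $C([-1,0];\E)$. We may now take boundary values term by term.
\end{proof}

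\subsection{The semilinear system and the positive results}

Let $Y\hookrightarrow L^2(\dO)$ be a Hilbert space. We say that $b$ has \emph{property $(P_Y)$} if for each $l\ge1$ there is a bounded linear map $Y\ni g\mapsto u^l_g\in L^2(-2^{-l},0)$ whose response $z^l_g$ satisfies
\begin{equation}\label{P}
z_g^l(0)\in\E,\qquad \gamma_0z^l_g(0)=g,\qquad \|z_g^l\|_{L^r(-1,0;X^1)}\le C8^{-l}\|g\|_Y ,
\end{equation}
with $C$ independent of $l$. The last bound says that the target is reached along a trajectory that the nonlinearity hardly notices.

\begin{proposition}\label{fix}
Suppose that $b$ has property $(P_Y)$ and that $H^{5/8}(\dO)\hookrightarrow Y$. Let $(N,T,y_0)$ be admissible and $g\in Y$. For every large $l$, the target $g$ is reached by a control $u^l_{g_l}(\cdot-T)$, where $\|g_l\|_Y$ is bounded independently of $l$.
\end{proposition}

\begin{proof}
Let $I=(T-2^{-l},T)$, with $l$ so large that $I\subset(0,T)$ and $\bar y\in W:=L^r(I;X^1)$. By \eqref{rem}, $\gamma_0\bar y(T)\in Y$. Let $\mathbb B$ be the closed unit ball of $C(\bar I;X^{9/8})$. For $w\in\mathbb B$, put
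\[
g_w=g-\gamma_0\bar y(T)-\gamma_0w(T)\in Y,\qquad \zeta_w=z^l_{g_w}(\cdot-T)+w,
\]
\begin{equation}\label{K}
\mathcal Kw(t)=\int_{T-2^{-l}}^t\PP(t-s)\bigl[N(\bar y+\zeta_w)-N\bar y\bigr](s)\,ds .
\end{equation}
The norms $\|g_w\|_Y$ are bounded uniformly in $w$ and $l$. By \eqref{P},
\[
\|\zeta_w\|_W\le\varepsilon_l,\qquad \|\zeta_w-\zeta_{\tilde w}\|_W\le\varepsilon_l\|w-\tilde w\|_{C(\bar I;X^{9/8})},
\qquad \varepsilon_l=C(8^{-l}+2^{-l/r}),
\]
where $C$ may depend on $g$ and $\bar y$ but not on $l$. Condition \eqref{L} and H\"older's inequality give
\[
\|Ny-N\tilde y\|_{L^{r/2}(I;X^{1/2})}\le C(1+\|y\|_W+\|\tilde y\|_W)\|y-\tilde y\|_W .
\]
By Lemma~\ref{reg}(a), the norm of $\mathcal Kw$ and the Lipschitz constant of $\mathcal K$ on $\mathbb B$ are both $O(\varepsilon_l)$. So for large $l$ the map $\mathcal K$ is a contraction of $\mathbb B$. Let $w$ be its fixed point, and extend $\zeta_w$ by zero to $(0,T)$. Then $y=\bar y+\zeta_w$ satisfies \eqref{duh} with the control $u^l_{g_w}(\cdot-T)$. It is regular at $T$, its final value lies in $\E$, and
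\[
\gamma_0y(T)=\gamma_0\bar y(T)+g_w+\gamma_0w(T)=g.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pos}]
Partition $\mathbb N$ into the sets $S_l=\{2^{l-1}(2k-1):k\ge1\}$, $l\ge1$, and note that $\min S_l\ge l$. Put $f_j=l\phi_k$ for $j=2^{l-1}(2k-1)$.

We claim that every $b$ realizing $(f_j)$ is universal. On $\ell^2(S_l)$, the map $c\mapsto\sum c_jf_j$ is $l$ times a unitary operator onto $L^2(\dO)$. The map $c\mapsto\sum c_jd_j$ has norm at most $\sum16^{-j}=1/15$. Their sum therefore has an inverse $Q_l$ with $\|Q_l\|\le2/l$. By Lemma~\ref{synth}, the controls $u^l_g=u_{Q_lg}$ give property $(P_Y)$ for $Y=L^2(\dO)$, and $\|u_g^l\|\le4\|g\|_\partial/l$. Proposition~\ref{fix}, with $l$ large, proves the claim.

The first assertion now follows from Lemma~\ref{stack}(b). For the second, fix $\sigma\in(-1,\sa)$ and let
\[
O_{j,M}=\{b\in X^\sigma:\ \|Z_\mu b-V_{f_j,\mu}\|_*<16^{-j}\text{ for some }\mu>M\},\qquad j,M\in\mathbb N .
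\]
This set is open by Lemma~\ref{layer}(iii). Let $b_0\in X^1$. As $\mu\to\infty$, the profile $b_0+q_{f_j,\mu}$ tends to $b_0$ in $X^\sigma$ by (i), and it eventually lies in $O_{j,M}$ by (ii) and (iv). So $O_{j,M}$ is dense, and $\bigcap_{j,M}O_{j,M}$ is a dense $G_\delta$ by Baire's theorem. For $b$ in this intersection, the second bound in \eqref{real} holds for arbitrarily large $\mu_j$, and the first holds for all large $\mu_j$ by (i). Hence $b$ realizes $(f_j)$.
\end{proof}

At the critical exponent there is one more difficulty. The errors $d_j$ need not lie in $Y$, so a Neumann series in $Y$ is not available. Instead we correct each error with layers added at later steps.

\begin{proof}[Proof of Theorem~\ref{crit}]
(a) If $Y\subset\R(\dO)$, then $Y\subset\operatorname{Im}\gamma_0\LL$. By Lemmas~\ref{douglas} and~\ref{HS}, the embedding of $Y$ is Hilbert--Schmidt.

Conversely, let $(g_k)$ be an orthonormal basis of $Y$, with $\sum\|g_k\|_\partial^2<\infty$. We construct $b\in X^{\sa}$ with property $(P_Y)$.

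Given $g\in L^2(\dO)$, cut its expansion in $(\phi_k)$ into consecutive finite blocks so that the $p$th block has norm at most $4^{1-p}\|g\|_\partial$. Let $g^{[p]}$ be $2^p$ times that block. Then $g^{[p]}$ is smooth, and
\[
g=\sum_{p\ge1}2^{-p}g^{[p]},\qquad \sum_{p\ge1}\|g^{[p]}\|_\partial^2\le6\|g\|_\partial^2 .
\]
To \emph{store} $g$ on an infinite set $S=\{j_1<j_2<\cdots\}$ means to put $f_{j_p}=g^{[p]}$ for all $p$. Let $\mathbf e_j$ be the unit vectors of $\ell^2$, and put $\mathbf a(S)=\sum_p2^{-p}\mathbf e_{j_p}$, so that $\|\mathbf a(S)\|\le1$.

Choose pairwise disjoint infinite sets $S_{lk},S'_{ji}\subset\mathbb N$ with $\min S_{lk}\ge l$ and $\min S'_{ji}>\max(i,j)$. Apply Lemma~\ref{stack} with the following rules:
\begin{itemize}
\item store $2^{-l}g_k$ on $S_{lk}$;
\item store $4^{i+j}\gamma_0\eta_{ji}(0)$ on $S'_{ji}$;
\item put $f_j=0$ at all other indices.
\end{itemize}
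The second rule is legitimate, because $\eta_{ji}$ is known after step $\max(i,j)$. The vector it stores has norm at most $4^{-i-j}$. Consequently
\[
\sum_j\|f_j\|_\partial^2\le6\sum_{l,k}4^{-l}\|g_k\|_\partial^2+6\sum_{i,j}16^{-i-j}<\infty .
\]
Hence $b\in X^{\sa}$, and $Fc=\sum_jc_jf_j$ is bounded on all of $\ell^2$. Moreover, $F\mathbf a(S)$ is the vector stored on $S$.

Define $D:\ell^2\to\ell^2$ and $C_l:Y\to\ell^2$ by
\[
D\mathbf e_j=\sum_i4^{-i-j}\mathbf a(S'_{ji}),\qquad
C_lg=2^l\sum_k\langle g,g_k\rangle_Y\,\mathbf a(S_{lk}).
\]
Then $\|D\|\le1/9$ and $FD\mathbf e_j=\sum_i\gamma_0\eta_{ji}(0)=d_j$. Also $FC_lg=g$, and $\|C_l\|\le2^l$ because the sets $S_{lk}$ are disjoint. The subspace $\ell^2(\{j\ge l\})$ contains $\operatorname{Im}C_l$ and is invariant under $D$. So $c=(1+D)^{-1}C_lg$ lies in this subspace, and $\|c\|\le2^{l+1}\|g\|_Y$. By \eqref{resp},
\[
\gamma_0z_c(0)=F(1+D)c=g,\qquad \|z_c\|_{L^r(-1,0;X^1)}\le6\cdot8^{-l}\|g\|_Y .
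\]
This is property $(P_Y)$. Taking $2^{-l}<T$ gives $Y\subset\R(\dO)$. The statement about $H^s(\dO)$ follows from \eqref{weyl}.

(b) Let $Y$ have the norm $\|g\|_Y^2=\sum_kk\log^2(k+1)\,\langle g,\phi_k\rangle^2$. Its embedding is Hilbert--Schmidt, since $\sum_k(k\log^2(k+1))^{-1}<\infty$. For $n=2$, the square of the $H^s(\dO)$ norm is equivalent to $\sum_kk^{2s}\langle g,\phi_k\rangle^2$. Hence $H^s(\dO)\hookrightarrow Y$ for all $s>1/2$, and in particular for $s=5/8$. Apply Proposition~\ref{fix} to the profile constructed in (a).
\end{proof}

\section{Algorithm and Examples}
\label{sec:4}

For a profile constructed above, an admissible triple and a target $g\in Y$, the proof gives the following procedure.
\begin{enumerate}
\item Compute the free solution $\bar y$, fix a large $l$, and put $w^0=0$.
\item Given $w^k$, form $g^k=g-\gamma_0\bar y(T)-\gamma_0w^k(T)$ and $u^k=u^l_{g^k}(\cdot-T)$.
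\item Put $w^{k+1}=\mathcal Kw^k$, with $\mathcal K$ as in \eqref{K}, and return to step~2.
\end{enumerate}
Since $\mathcal K$ is a contraction, $u^k$ converges geometrically in $L^2(0,T)$ to a control that reaches $g$ exactly.

\subsection{Example 1: Logistic Growth}

Let $Ny=ay(1-y/K)$ with $a,K>0$. For $n\le3$, the embeddings $H^1\subset L^6$ and $W^{1,3/2}\subset H^{1/2}$ give
\[
\|y\tilde y\|_{1/2}\le C\|y\tilde y\|_{W^{1,3/2}}\le C\|y\|_1\|\tilde y\|_1 .
\]
So \eqref{L} holds. The triple $(N,T,0)$ is admissible for every $T$, with $\bar y=0$.

If $\alpha>4/7$, then $(N,T,y_0)$ is admissible for every $y_0\in H^1(\Omega)$ and all sufficiently small $T$. Indeed, choose $p\ge2$ with $1-\alpha<1/p<3\alpha/4$. Then $\PP(\cdot)y_0\in L^p(0,T;X^1)$, and convolution with $\PP$ maps $L^{p/2}(0,T;X^{1/2})$ to $L^p(0,T;X^1)$ with norm $O(T^{3\alpha/4-1/p})$. The contraction principle gives $\bar y$, which is regular at $T$ by Lemma~\ref{reg}(b).

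For these data, one generic $L^2$ actuator makes the logistic equation exactly controllable on the whole boundary if $\alpha<2/3$. No finite family of $L^2$ actuators does so on any $\varGamma$ if $\alpha\ge2/3$. We impose no sign constraint on the state or the control.

\subsection{Example 2: One Side of the Square}

The simulations of \cite{TET} use $\Omega=(0,\pi)^2$, with $\varGamma$ inside the side $\{0\}\times(0,\pi)$. Theorems~\ref{neg} and~\ref{pos} remain valid there, with this side in place of $\dO$. Take $\rho=x_1$, let $\phi_k$ be the normalized cosines, and use only cosine polynomials for $f$. The layers $f(x_2)\psi(x_1/h)$ then satisfy the Neumann condition on all four sides. The trace estimates, \eqref{weyl}, and the identity $X^s=H^s(\Omega)$ for $0\le s\le1$ still hold, so the proofs are unchanged.

The first example of \cite{TET} has $\alpha=3/4$, so $\sa=-1/6$, and its profile is the indicator function of a rectangle. This system is not exactly boundary controllable, and adding finitely many profiles from $X^{-1/6}$ does not change that. On the other hand, one profile lying in $X^\sigma$ for all $\sigma<-1/6$ reaches every $L^2$ function on the side, for all admissible data.

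\section{Conclusion}
\label{sec:5}

For the Neumann Laplacian and admissible data, exact boundary controllability by finitely many fixed actuators is possible precisely when their Sobolev regularity is allowed to be below $1/\alpha-3/2$. For square-integrable actuators this means $\alpha<2/3$. Boundary values must then be understood beyond the Sobolev trace theorem, as they are here along parallel surfaces. At the critical exponent, the linear problem is settled by the Hilbert--Schmidt condition, and the planar semilinear problem is settled on the Sobolev scale of targets. We have not determined whether, for $n=3$, a critical actuator can reach $H^s(\dO)$, $s>1$, for every nonlinearity satisfying \eqref{L}. Pointwise actuators do not belong to $X^{-1}$ and are not treated here.

\begin{thebibliography}{99}

\bibitem{Dou} R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, Proc. Amer. Math. Soc. 17 (1966), 413--415.

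\bibitem{ETS} S. Ervedoza and A. Tendani-Soler, On the reachable space for parabolic equations, arXiv:2507.15407.

\bibitem{Fuj} D. Fujiwara, Concrete characterization of the domains of fractional powers of some elliptic differential operators of the second order, Proc. Japan Acad. 43 (1967), 82--86.

\bibitem{Gag} E. Gagliardo, Caratterizzazioni delle tracce sulla frontiera relative ad alcune classi di funzioni in $n$ variabili, Rend. Sem. Mat. Univ. Padova 27 (1957), 284--305.

\bibitem{GCK} F. Ge, Y. Chen and C. Kou, Regional boundary controllability of time fractional diffusion processes, arXiv:1601.02754.

\bibitem{GE} K.-G. Grosse-Erdmann, Universal families and hypercyclic operators, Bull. Amer. Math. Soc. 36 (1999), 345--381.

\bibitem{LR} C. Laurent and L. Rosier, Exact controllability of nonlinear heat equations in spaces of analytic functions, arXiv:1812.06637.

\bibitem{POP} M. Pierri, D. O'Regan and A. Prokopczyk, On recent developments treating the exact controllability of abstract control problems, Electron. J. Differential Equations 2016 (2016), No. 160, 1--9.

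\bibitem{Pod} I. Podlubny, Fractional Differential Equations, Academic Press, San Diego, 1999.

\bibitem{TET} A. Tajani, F.-Z. El Alaoui and D. F. M. Torres, Boundary controllability of Riemann--Liouville fractional semilinear equations, Commun. Nonlinear Sci. Numer. Simul. (2024), Art. 107814; arXiv:2401.02461.

\bibitem{TET2} A. Tajani, F.-Z. El Alaoui and D. F. M. Torres, Boundary regional controllability of semilinear systems involving Caputo time fractional derivatives, arXiv:2401.02466.

\bibitem{Tri} R. Triggiani, A note on the lack of exact controllability for mild solutions in Banach spaces, SIAM J. Control Optim. 15 (1977), 407--411.

\bibitem{ZBE} E. Zerrik, A. Boutoulout and A. El Jai, Actuators and regional boundary controllability of parabolic systems, Internat. J. Systems Sci. 31 (2000), 73--82.

\end{thebibliography}

\end{document}
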